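\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rk}{\mathit{rk}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Gains from Integration\\ in Uniformly Random Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $\kappa\geq 2$ marriage markets, each with $n$ men and $n$ women, merge into one. Preferences are independent and uniformly random, and the men-optimal stable matching is used before and after the merger. Ortega (2018) gave asymptotic formulas for the expected improvement in each side's average rank of spouses.

I give a short proof of these formulas that assumes no earlier result on random matchings. It rests on a birthday bound and a product formula. It also shows that, as $n$ grows, both formulas have relative error $O(1/\log n)$, uniformly in $\kappa\geq2$.
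\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In the marriage problem of \citet{gale1962}, men and women rank one another and are paired so that no two people would rather be together than with their spouses. When several such markets merge, every agent acquires more potential partners, but also more rivals. \citet{ortega2018} showed that some agents may lose from the merger, and asked how the typical agent fares.

His answer concerns $\kappa$ communities, each with $n$ men and $n$ women, who have independent and uniformly random preferences and use the men-optimal stable matching. His Proposition 4 states that, as $n,\kappa\to\infty$, integration improves the expected average rank of spouses by amounts asymptotic to
\[
\log\left(\frac{n^{\kappa-1}}{\kappa}\right)\ \text{for men},
\qquad
\kappa n\left(\frac1{\log n}-\frac1{\log\kappa n}\right)\ \text{for women}.
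\]
This is the main quantitative result of that paper and the subject of this one. Its three deterministic propositions already have proofs of a few lines.

My first goal is to prove the two formulas from scratch. The original argument imports the estimates $\log n$ and $n/\log n$ for the ranks in a single market from \citet{wilson1972}, \citet{knuth1997} and \citet{pittel1989}, and most of the work lies in those estimates. I replace them with two observations about deferred acceptance. First, it is unlikely that any woman hears from two men she regards as outstanding, so such a man is never turned away and nobody proposes very often (Proposition \ref{prop:men}). Second, once repeated proposals are known to be negligible, the quality of a woman's husband is described by an explicit product (Proposition \ref{prop:women}).

My second goal is to cover every rate of growth of $\kappa$. When $\log\kappa=o(\log n)$, the two terms in the women's formula are asymptotically equal, so their difference cannot be obtained by subtracting first-order estimates, as the original argument does. The product supplies the missing precision at no extra cost. Under the assumptions above, both formulas turn out to have relative error $O(1/\log n)$, uniformly in $\kappa\geq2$ (Proposition \ref{prop:main}). This includes a fixed number of communities.

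After a review of earlier work in Section \ref{sec:literature}, Section \ref{sec:model} sets up the model. Section \ref{sec:results} treats a single market, Section \ref{sec:gains} derives the gains from integration, and Section \ref{sec:conclusion} closes with the scope of the argument.

\section{Related Literature}
\label{sec:literature}

\citet{wilson1972} bounded the number of proposals in deferred acceptance by comparison with the coupon collector. \citet{knuth1997}, in lectures first published in 1976, developed this comparison through deferred decisions and men who forget their past proposals, and showed that the bound is asymptotically exact. \citet{pittel1989} proved that the average ranks of the two sides are close to $\log n$ and $n/\log n$ with high probability. The coupling in Section \ref{sec:draws} is that of Wilson and Knuth, and the use of uniform scores goes back to Knuth and Pittel. \citet{knoblauch2007} extended the men's first-order estimate to arbitrary preferences of the women.

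The closest treatment of a single market is that of \citet{ashlagi2021}, who allow agents to differ in popularity. As I do, they control repeated proposals by showing that no man proposes many times. Following \citet{ashlagi2017}, they let one man enter last, estimate his chance of acceptance, follow the rejection chain that he starts, and combine this with a tail bound for the coupon collector. They obtain a maximum of $O(\log^2 n)$ proposals with high probability, the order found by \citet{pittel1992}. Their estimate of repetitions is therefore sharper than Proposition \ref{prop:men}. My point is that a far cruder one is enough, and that a birthday bound gives it without any of those steps. For the women's rank they obtain the leading term, whereas the gains from integration call for more.

\citet{cai2021} give a short proof of the one-sided bounds $O(\log n)$ and $\Omega(n/\log n)$. In their Claim 3.3 they compute the mean number of times that one agent is drawn before all the others have appeared, splitting time according to how many are still missing. Proposition \ref{prop:women} uses the same splitting to compute a whole distribution.

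Finally, the conversion of ranks within a community into ranks within the society is due to \citet{ortega2018}. I restate it in terms of scores.

\section{Model}
\label{sec:model}

A {\it random market of size $n$} has $n$ men and $n$ women. Each agent orders the other side uniformly at random, independently of everyone else, and prefers any spouse to none. The {\it rank} $\rk_i(j)$ is the position of $j$ in the order of agent $i$, with rank one the best. A matching is {\it stable} if no man and woman prefer each other to their spouses. The {\it men-optimal stable matching} (MOSM) is the stable matching that every man weakly prefers to all other stable matchings.

The {\it society} is a random market of size $\kappa n$, divided in advance into $\kappa$ {\it communities} of $n$ men and $n$ women. Let $\mu^S$ be the MOSM of the society, and let $\mu^C$ be the matching obtained by taking the MOSM of each community separately.

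\begin{definition}[Gains from integration]
The men's gains from integration are
\[
\gamma_M=\frac1{\kappa n}\sum_m\Big(\rk_m(\mu^C(m))-\rk_m(\mu^S(m))\Big),
\]
where the sum is over all men and ranks are taken in the whole society. The women's gains $\gamma_W$ are defined in the same way.
\end{definition}

Throughout, $H_n=1+\frac12+\dots+\frac1n$, logarithms are natural, and the constants in $O(\cdot)$ are absolute.

\subsection{Scores}

Preferences can be generated by letting each agent give each potential spouse an independent uniform {\it score} in $[0,1]$, with lower scores preferred. Among $N$ such scores, the $q$th smallest has mean $q/(N+1)$, and the sorted values are independent of the order. Hence, in a random market of size $N$, any matching that depends only on the orders satisfies
\begin{equation}
\label{eq:score}
\EE[\text{rank of spouse}]=(N+1)\,\EE[\text{score of spouse}].
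\end{equation}

Under the MOSM of a random market of size $n$, let $a_n$ be the expected {\it rank} that a man gives his wife, and let $v_n$ be the expected {\it score} that a woman gives her husband. By \eqref{eq:score}, the expected score that a man gives his wife is $a_n/(n+1)$. Each community is a random market of size $n$. Applying \eqref{eq:score} in the society to both $\mu^C$ and $\mu^S$ therefore gives
\begin{equation}
\label{eq:gains}
\EE[\gamma_M]=\frac{\kappa n+1}{n+1}\,a_n-a_{\kappa n},
\qquad
\EE[\gamma_W]=(\kappa n+1)(v_n-v_{\kappa n}).
\end{equation}

\subsection{Draws}
\label{sec:draws}

The only result from matching theory that I use is that the following algorithm ends at the MOSM \citep{gale1962,mcvitie1971}. While some man is single, the single man of lowest index proposes to his favorite woman among those he has not yet tried. She holds the best proposal she has received so far and rejects any other.

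In a random market of size $n$, keep the women's scores, but generate each man's order as the order of first appearance in his own sequence of independent, uniformly chosen women. When it is his turn, he {\it draws} the next entry of that sequence. If he has drawn this woman before, the draw is {\it wasted} and nothing changes. Otherwise he proposes to her. Give each draw a {\it mark}: the woman's score for the man if the draw is a proposal, and a new independent uniform number in $[0,1]$ if it is wasted.

No entry or score is revealed twice. Thus, given the history of draws and marks, the next woman drawn and the next mark are uniform and independent.

A woman is engaged from the first time she is drawn, so the algorithm stops exactly when all women have been drawn. While $k$ women are missing, the expected wait for one of them is $n/k$. The expected total number of draws is therefore $nH_n$, and moreover:
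\begin{itemize}
\item[($*$)] At any stopping time, given the history, the expected number of draws still to come is at most $nH_n$.
\end{itemize}
A man's rank of his wife is the number of proposals he makes. So the expected number of proposals is $na_n$, and the expected number of wasted draws is $n(H_n-a_n)$.

\section{Results}
\label{sec:results}

The first proposition says that very few draws are wasted.

\begin{proposition}
\label{prop:men}
In a random market of size $n\geq2$,
\[
0\leq H_n-a_n=O(n^{-1/4}\log n).
\]
\end{proposition}

\begin{proof}
Put $x=n^{-2/3}$ and $\ell=\lceil n^{3/4}\rceil$, and call a draw {\it good} if its mark is at most $x$. Let $B$ be the event that some man is rejected by $\ell$ women. If $B$ occurs, then
\begin{itemize}
\item[(i)] some man is given a score above $x$ by each of his $\ell$ favorite women, or
\item[(ii)] some woman receives two good draws.
\end{itemize}
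Indeed, the man in question is rejected by his $\ell$ favorite women. If one of them scores him at most $x$, then his proposal to her was a good draw, and so was the proposal that she preferred to his.

Men's orders are independent of women's scores, so (i) has probability at most $n(1-x)^\ell$. For (ii), fix a woman. Each draw is a good draw of her with conditional probability $x/n$. By ($*$), at any stopping time the expected number of such draws still to come is at most $xH_n$, and hence so is the probability that one comes. Using this at the start, and again after her first good draw, shows that she receives two with probability at most $(xH_n)^2$. Therefore
\[
\PP(B)\leq n(1-x)^\ell+n(xH_n)^2\leq ne^{-n^{1/12}}+n^{-1/3}H_n^2=O(n^{-1/4}).
\]

A single man has been rejected by every woman he has drawn. So, until some man has $\ell$ rejections, each draw is wasted with conditional probability at most $\ell/n$. By ($*$), the expected number of draws after that moment is at most $\PP(B)\,nH_n$. Counting wasted draws gives
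\[
0\leq n(H_n-a_n)\leq\left(\frac{\ell}{n}+\PP(B)\right)nH_n=O(n^{3/4}\log n).\qedhere
\]
\end{proof}

With waste under control, a woman's outcome can be read from the draws and marks alone, without tracking who proposed or who was rejected.

\begin{proposition}
\label{prop:women}
In a random market of size $n\geq2$,
\[
v_n=\frac1{H_n}+O\left(\frac1{\log^3n}\right).
\]
\end{proposition}

\begin{proof}
Fix a woman $w$. Let $Z$ be the smallest mark among the draws of $w$ that occur before all the other women have appeared, with $Z=1$ if there is no such draw. Then $Z$ is her score for her husband, unless she is the last woman to appear or some draw of her is wasted. By symmetry among the women, the first exception has probability $1/n$, and the expected number of wasted draws of $w$ is $H_n-a_n$. Scores and marks lie in $[0,1]$, so Proposition \ref{prop:men} gives
\begin{equation}
\label{eq:compare}
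|v_n-\EE[Z]|\leq\frac1n+H_n-a_n=O(n^{-1/4}\log n).
\end{equation}

Let $0\leq y<1$. While $k$ of the other women are missing, a draw finds one of them with probability $k/n$, and finds $w$ with a mark at most $y$ with probability $y/n$. The former happens first with probability $k/(k+y)$. The event $Z>y$ says that it happens first for each of $k=n-1,\dots,1$ in turn. Hence
\[
\PP(Z>y)=\prod_{k=1}^{n-1}\frac{k}{k+y}=e^{-hy}\big(1+O(y^2)\big),\qquad h=H_{n-1},
\]
where the last step uses $\log(1+y/k)=y/k+O(y^2/k^2)$. Integrating over $y$,
\[
\EE[Z]=\frac{1-e^{-h}}{h}+O\left(\int_0^\infty y^2e^{-hy}\,dy\right)=\frac1h+O\left(\frac1{h^3}\right).
\]
Since $h=H_n-1/n$, the claim follows from \eqref{eq:compare}.
\end{proof}

\section{Gains from Integration}
\label{sec:gains}

It remains to substitute the two estimates into \eqref{eq:gains}.

\begin{proposition}
\label{prop:main}
Consider $\kappa\geq2$ communities, each with $n$ men and $n$ women, with independent uniformly random preferences and the MOSM before and after integration. As $n\to\infty$, uniformly in $\kappa$,
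\begin{align*}
\EE[\gamma_M]&=\left(1+O\left(\frac1{\log n}\right)\right)\log\left(\frac{n^{\kappa-1}}{\kappa}\right),\\
\EE[\gamma_W]&=\left(1+O\left(\frac1{\log n}\right)\right)\kappa n\left(\frac1{\log n}-\frac1{\log\kappa n}\right).
\end{align*}
\end{proposition}

\begin{proof}
Proposition \ref{prop:men} gives $a_n=\log n+O(1)$, so by \eqref{eq:gains},
\[
\EE[\gamma_M]=\kappa\log n-\log\kappa n+O(\kappa)=\log\left(\frac{n^{\kappa-1}}{\kappa}\right)+O(\kappa).
\]
As $\log\kappa\leq\kappa-1$, the main term is at least $(\kappa-1)(\log n-1)$. The relative error is therefore $O(1/\log n)$.

Proposition \ref{prop:women} gives $1/v_n=H_n+O(1/\log n)$. Since $H_{\kappa n}-H_n=\log\kappa+O(1/n)$,
\[
v_n-v_{\kappa n}=v_nv_{\kappa n}\left(\frac1{v_{\kappa n}}-\frac1{v_n}\right)
=\frac{\log\kappa+O(1/\log n)}{\big(\log n+O(1)\big)\big(\log\kappa n+O(1)\big)}.
\]
Because $\log\kappa\geq\log2$, this equals $1+O(1/\log n)$ times
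\[
\frac{\log\kappa}{\log n\,\log\kappa n}=\frac1{\log n}-\frac1{\log\kappa n}.
\]
Multiplying by $\kappa n+1$, as in \eqref{eq:gains}, completes the proof.
\end{proof}

Letting $n,\kappa\to\infty$ at arbitrary relative rates recovers Proposition 4 of \citet{ortega2018}.\footnote{The proof given there also displays the value $n/(\log n+1)+O(1)$ for a woman's expected rank, obtained by treating her number of proposals as exactly $\log n$. By \eqref{eq:score} and Proposition \ref{prop:women}, the true value is $(n+1)/H_n+O(n/\log^3n)$, which is larger by an amount of order $n/\log^2n$. The final formulas are unaffected.} Uniformity also shows that there is a single threshold $n_0$ such that both sides gain in expectation whenever $n\geq n_0$, for any number $\kappa\geq2$ of communities.

\section{Conclusion}
\label{sec:conclusion}

For balanced communities of equal size with independent uniform preferences, the expected gains from integration under the MOSM follow from the coupon collector, one birthday bound and one product. The argument is short because it asks little of the men's side: any power saving in the number of wasted draws would do, and I have not optimized the exponents.

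The proof relies on balance, which makes the algorithm stop when the last woman is drawn, and on independent uniform preferences, which make the draws and marks uniform. It does not address communities with a surplus of men, correlated preferences, or the accuracy of the formulas for small $n$.

\end{document}
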